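\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=2.2cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\setlist[enumerate]{label=\rm(\roman*)}
\newcommand{\aff}{\operatorname{aff}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\Pro}{\operatorname{P}}
\newcommand{\R}{\operatorname{R}}
\newcommand{\dist}{\operatorname{d}}
\newcommand{\card}{\operatorname{card}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\norm}[1]{\lVert#1\rVert}
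\newcommand{\innp}[1]{\langle#1\rangle}
\newcommand{\nint}[1]{|#1|_{\mathbb{Z}}}

\begin{document}

\title{\sffamily The optimal cost of circumcentered reflection methods}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Bauschke, Ouyang and Wang showed that every finite set of compositions of reflectors induces a circumcentered reflection method. We determine how many reflections the best such method needs, in the worst case, to reduce the error by a fixed factor. For two subspaces with Friedrichs angle $\theta$ and circumcenters of $m+1$ points, the answer is $\theta^{-1-1/m}$ up to absolute constants. For $t\geq3$ subspaces with regularity constant $\kappa$, it lies, to leading order, between $(t-3+\frac1{t-1})/(2\kappa^2)$ and $t/(2\kappa^2)$, however many points are used. Thus circumcentering the $t$ simple reflections is asymptotically optimal, and a three-point method in the product space outperforms every direct method. The lower bounds hold along entire orbits for sets closed under inversion, and for all sets after arbitrarily small perturbations. We also exhibit a fixed set of eight compositions on a doubled space whose circumcenter method is the conjugate gradient method.
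\end{abstract}

\section{Introduction}

In all that follows, $\HH$ is a real Hilbert space and
\[
\boxed{\ \mathbf U=(U_1,\dots,U_t)\ \text{is a tuple of closed linear subspaces of }\HH,\qquad Z:=\textstyle\bigcap_{i=1}^tU_i.\ }
\]
The task is to find the best approximation $\Pro_Zx$ by means of the reflectors $\R_i:=2\Pro_{U_i}-\Id$. Affine subspaces with a common point reduce to this setting by a translation.

Let $G$ be the group with generators $a_1,\dots,a_t$ and relations $a_i^2=1$. Its elements are the \emph{words} $w=a_{i_n}\cdots a_{i_1}$ in which adjacent letters differ, and we put $\R_w:=\R_{i_n}\cdots\R_{i_1}$. A \emph{scheme} is a finite set $\Sc\subseteq G$ that contains the empty word $1$ and at least one other word. By a theorem of Bauschke, Ouyang and Wang \cite{BOW}, the set $\Sc(x):=\{\R_wx\mid w\in\Sc\}$ always has a circumcenter $CC_\Sc x$, that is, a point of $\aff\Sc(x)$ equidistant from all points of $\Sc(x)$. Iterating $CC_\Sc$ gives the \emph{circumcentered reflection method} induced by $\Sc$. Its \emph{linear rate} is
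\[
\gamma(\Sc,\mathbf U):=\sup_{x\notin Z}\frac{\norm{CC_\Sc x-\Pro_Zx}}{\norm{x-\Pro_Zx}}.
\]
This is the least $\gamma$ such that $\norm{CC_\Sc^kx-\Pro_Zx}\leq\gamma^k\norm{x-\Pro_Zx}$ for all $x$ and $k$; see \cite[Lemma~4.13]{BOW}.

Adding words improves the rate but makes each step more expensive. Let $\overline\Sc$ be the set of right factors of the words in $\Sc$, including $1$. Computing $\Sc(x)$ by successive reflections takes $N(\Sc):=\card\overline\Sc-1$ reflections. On a class $\mathcal C$ of tuples, the number of reflections spent for a guaranteed error reduction by the factor $e$ is therefore
\[
\boxed{\ \cost(\Sc,\mathcal C):=\frac{N(\Sc)}{\ln(1/\gamma)},\qquad\text{where }\gamma:=\sup_{\mathbf U\in\mathcal C}\gamma(\Sc,\mathbf U).\ }
\]
We study two classes, in which $\HH$ is allowed to vary.
\begin{itemize}
\item $\mathcal P(\theta)$ consists of the pairs with Friedrichs angle at least $\theta$ and $U_1+U_2=\HH$. The last condition only means that the method is started in $U_1+U_2$, for instance at $\Pro_{U_1}x$, as in \cite[Proposition~5.19]{BOW}.
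\item $\mathcal U_t(\kappa)$ consists of the $t$-tuples satisfying $\frac1t\sum_i\dist^2(x,U_i)\geq\kappa^2\dist^2(x,Z)$ for all $x\in\HH$.
\end{itemize}

Behling, Bello Cruz and Santos \cite{BCS1,BCS2} introduced circumcenters in order to accelerate the Douglas--Rachford method (DRM). The freedom to choose $\Sc$ comes from \cite{BOW}, where rates are proved for several schemes and four schemes are compared by iteration count and run time. This raises the question of which scheme is best, and of how much it gains. Our main results are as follows.
\begin{itemize}
\item Theorem~\ref{thm:two} shows that the least cost on $\mathcal P(\theta)$ of a scheme with at most $m+1$ words lies between $\frac1{16}\theta^{-1-1/m}$ and $7500\,\theta^{-1-1/m}$. Hence three points improve the order $\theta^{-2}$ of the DRM to $\theta^{-3/2}$, and the order $\theta^{-1}$ requires exactly the order of $\ln(1/\theta)$ points.
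\item Theorem~\ref{thm:three} shows that, for $t\geq3$, every scheme costs at least $\frac{(t-2)^2}{t-1}\cdot\frac{1-36\kappa^2}{2\kappa^2}$ on $\mathcal U_t(\kappa)$, while $\{1,a_1,\dots,a_t\}$ costs at most $\frac t{2\kappa^2}$.
\item Corollary~\ref{cor:product} concludes that, for small $\kappa$, the product space reformulation is of strictly better order than every direct scheme.
\item Theorem~\ref{thm:cg} gives one scheme on $\HH\times\HH$, free of parameters, which reproduces the conjugate gradient method from a suitable starting point.
\end{itemize}
The rate $\gamma$ is determined by the worst single step. We also prove the lower bounds for all steps of one orbit. For schemes closed under inversion this is done exactly. For general schemes it is done only after an arbitrarily small perturbation of one operator per step, and with the loss of a factor $4$ when $t\geq3$.

To our knowledge, no earlier result bounds the cost of all schemes from below. The rates in \cite{BOW,BOW2} match the DRM, alternating projections or their line search acceleration. Bello-Cruz \cite{Bello} found the sharp rate of $\{1,a_1,a_2a_1\}$ started in $U_2$. These rates all correspond to a cost of order $\theta^{-2}$. The scheme $\{1,a_1,\dots,a_t\}$ is analyzed in \cite[Proposition~5.14]{BOW} and by Barros, Behling, Guigues and Santos \cite{Barros}.

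Outside the class of circumcenter methods, the order $\theta^{-1}$ is reached by tuned relaxation \cite{FG} and by polynomial acceleration \cite{KJA,Bello}. Han et al.\ \cite{Han} determine exact oracle complexities for two subspaces, and Collard and Lindstrom \cite{CL} obtain finite recovery by extrapolating DRM iterates. Oracle lower bounds such as \cite{Han,WS} apply to accelerated methods too, so they cannot yield the orders $\theta^{-1-1/m}$ and $\kappa^{-2}$. Our bounds depend on the size of $\Sc$, and they must cover the signed, point-dependent weights that a circumcenter selects.

Section~\ref{sec:aux} collects known facts. Section~\ref{sec:orbits} passes from one slow step to a slow orbit. Sections~\ref{sec:two} and~\ref{sec:three} treat two subspaces and three or more subspaces, respectively. The conjugate gradient scheme appears in Section~\ref{sec:cg}.

We write $\nint s$ for the distance from $s\in\mathbb R$ to $\mathbb Z$, and $\Sc^{-1}:=\{w^{-1}\mid w\in\Sc\}$. Other notation follows \cite{BOW}.

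\section{Auxiliary results}\label{sec:aux}

\subsection{Circumcenter mappings}

\begin{fact}{\rm\cite[Theorem~3.3, Corollary~3.6, Proposition~4.2]{BOW}}\label{fact:cc}
Let $\mathcal T$ be a finite set of linear isometries that fix $Z$ pointwise. Let $x\in\HH$, $z\in Z$ and $\lambda\in\mathbb R$. Then $CC_{\mathcal T}x$ exists and is the projection of $z$ onto $\aff\mathcal T(x)$. Moreover, $\Pro_ZCC_{\mathcal T}x=\Pro_Zx$ and $CC_{\mathcal T}(\lambda x+z)=\lambda CC_{\mathcal T}x+z$.
\end{fact}

In particular, we may always assume that $\Pro_Zx=0$. The point $y=CC_\Sc x$ has least norm in $\aff\Sc(x)$. Hence every $A\in\aff\{\R_w\mid w\in\Sc\}$ satisfies
\begin{equation}\label{eq:basic}
\innp{y,Ax}=\norm y^2\qquad\text{and}\qquad\gamma(\Sc,\mathbf U)\leq\norm{A|_{Z^\perp}}.
\end{equation}

\begin{fact}{\rm\cite[Proposition~3.6, Theorem~4.1]{BCNPW}}\label{fact:dr}
Let $(U_1,U_2)\in\mathcal P(\theta)$. Then $Z$ is the fixed point set of $\R_2\R_1$, and the restriction of $\frac12(\Id+\R_2\R_1)$ to $Z^\perp$ has norm at most $\cos\theta$.
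\end{fact}

\subsection{Polynomial inequalities}

\begin{fact}[Chebyshev]{\rm\cite{Rivlin}}\label{fact:cheb}
If a real polynomial $P$ of degree at most $d$ satisfies $|P|\leq1$ on $[-1,1]$, then $|P(\cosh s)|\leq\cosh(ds)$ for every $s\in\mathbb R$.
\end{fact}

\begin{fact}[Bernstein]{\rm\cite[Theorem~11.1.2]{Boas}}\label{fact:bern}
Let $f(s)=\sum_jc_j\cos(\varphi_j+\varepsilon_js)$ be a finite sum with real parameters and $|\varepsilon_j|\leq\varepsilon$. Then $\sup_{\mathbb R}|f'|\leq\varepsilon\sup_{\mathbb R}|f|$.
\end{fact}

\section{Lower bounds along orbits}\label{sec:orbits}

The first result adapts an argument known for restarted GMRES with normal matrices; see \cite{VL}.

\begin{proposition}\label{prop:logconvex}
Assume that $\Sc=\Sc^{-1}$, or that $t=2$ and all words in $\Sc$ have even length. Let $x\notin Z$ and set $e_k:=\norm{CC_\Sc^kx-\Pro_Zx}$. Then $e_k\geq(e_1/e_0)^ke_0$ for every $k\in\mathbb N$.
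\end{proposition}

\begin{proof}
Assume $\Pro_Zx=0$ and put $x_k:=CC_\Sc^kx$. Write $x_{k+2}=Bx_{k+1}$ with $B\in\aff\{\R_w\mid w\in\Sc\}$. If $\Sc=\Sc^{-1}$, then $B^*$ lies in the same affine hull, and \eqref{eq:basic} gives
\[
e_{k+1}^2=\innp{x_{k+1},B^*x_k}=\innp{x_{k+2},x_k}\leq e_{k+2}e_k.
\]
In the second case, $B$ is a combination of powers of the orthogonal operator $\R_2\R_1$, so it is normal. Thus
\[
e_{k+1}^2=\innp{x_{k+1},Bx_k}\leq\norm{B^*x_{k+1}}e_k=e_{k+2}e_k.
\]
If $e_1>0$, it follows that all $e_k$ are positive and that $e_{k+1}/e_k$ is nondecreasing.
\end{proof}

\begin{definition}\label{def:persist}
Let $(\varepsilon_k)$ be a sequence of positive numbers. An \emph{$(\varepsilon_k)$-run} is a sequence with $x_{k+1}=CC_{\mathcal T_k}x_k$. Here $\mathcal T_k$ arises from the family $(\R_w)_{w\in\Sc}$ by replacing at most one member $\R_w$ with a linear isometry $T$ that fixes $Z$ pointwise and satisfies $\norm{T-\R_w}\leq\varepsilon_k$.

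A number $\rho>0$ is \emph{persistent} for $(\Sc,\mathbf U)$ if for every positive sequence $(\varepsilon_k)$, however fast it decays, there is an $(\varepsilon_k)$-run with $x_0\notin Z$ and
\[
(\forall k\in\mathbb N)\quad\norm{x_k-\Pro_Zx_0}\geq\rho^k\norm{x_0-\Pro_Zx_0}.
\]
\end{definition}

Exact orbits are $(\varepsilon_k)$-runs. The upper bounds in this paper's Theorems~\ref{thm:two} and~\ref{thm:three} come from \eqref{eq:basic} with fixed weights in $[-1,1]$. Along an $(\varepsilon_k)$-run they therefore change by at most $\varepsilon_k$ in step $k$.

\begin{lemma}\label{lem:steer}
Let $Z=\{0\}$, $g\in\Sc\smallsetminus\{1\}$ and $\rho>0$. Assume that $u_0,u_1$ are unit vectors fixed by $\R_g$ such that
\begin{equation}\label{eq:cycle}
(\forall w\in\Sc)\quad\innp{u_1,\R_wu_0}=\innp{u_0,\R_wu_1}=\rho.
\end{equation}
Then $\rho$ is persistent for $(\Sc,\mathbf U)$.
\end{lemma}

\begin{proof}
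If $\Sc(u_j)=\{u_j\}$ for some $j$, then the constant orbit $u_j$ proves the claim. Assume otherwise. The set $\Sc(u_0)$ lies on the sphere
\[
\Sigma:=\{y\mid\norm y=1,\ \innp{y,u_1}=\rho\},
\]
whose center is $\rho u_1$. Any finite subset of $\Sigma$ whose affine hull contains $\rho u_1$ has circumcenter $\rho u_1$.

Let $\varepsilon>0$ and choose $y\in\Sc(u_0)\smallsetminus\{u_0\}$. If $\rho u_1\in\aff\{u_0,y\}$, then $CC_\Sc u_0=\rho u_1$. If not, the plane $\aff\{\rho u_1,u_0,y\}$ meets $\Sigma$ in a circle through $u_0$ and $y$. Pick a third point $\tilde u$ of this circle with $\norm{\tilde u-u_0}\leq\varepsilon$. The points $u_0,y,\tilde u$ affinely span the plane.

Let $Q$ rotate $u_0$ to $\tilde u$ in $\spn\{u_0,\tilde u\}$ and fix the orthogonal complement, so that $\norm{Q-\Id}\leq\varepsilon$. Replace $\R_g$ with $Q\R_g$. Since $\R_gu_0=u_0=\Id u_0$, this adds $\tilde u$ to $\Sc(u_0)$ and removes nothing. The circumcenter becomes $\rho u_1$.

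The same argument applies with $u_0$ and $u_1$ exchanged. By homogeneity, $u_0,\rho u_1,\rho^2u_0,\dots$ is an $(\varepsilon_k)$-run.
\end{proof}

\section{Circumcentered reflection methods for two subspaces}\label{sec:two}

In this section, $h:=a_2a_1$ and
\[
\boxed{\ t=2,\qquad m\in\mathbb N\smallsetminus\{0\},\qquad0<\theta\leq\tfrac12,\qquad b:=\theta^{-1/m}.\ }
\]

\subsection{Fast schemes}

Let $\Sc=\{1,h^{n_1},\dots,h^{n_m}\}$ with positive integers $n_j$, so that $N(\Sc)=2\max_jn_j$. Let $\omega_j\geq0$ have sum $1$. By Fact~\ref{fact:dr}, the complexified orthogonal operator $\R_h|_{Z^\perp}$ has its spectrum in $\{e^{2\pi is}\mid\theta/\pi\leq|s|\leq\frac12\}$. Apply \eqref{eq:basic} to $A=\sum_j\omega_j(\Id+\R_h^{n_j})/2$. The spectral theorem and the convexity of $|\cdot|^2$ give, on $\mathcal P(\theta)$,
\begin{equation}\label{eq:spectral}
\gamma(\Sc,\mathbf U)^2\leq1-\min_{\theta/\pi\leq s\leq1/2}\ \sum_j\omega_j\sin^2(\pi n_js).
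\end{equation}

\begin{example}
Let $n:=\lceil\theta^{-1/2}\rceil\leq2\theta^{-1/2}$ and $\Sc=\{1,h,h^n\}$. If $\theta/\pi\leq s\leq1/(2n)$, then $\sin(\pi ns)\geq2\sqrt\theta/\pi$. If $1/(2n)\leq s\leq1/2$, then $\sin(\pi s)\geq\sqrt\theta/2$. Equal weights in \eqref{eq:spectral} give $\gamma^2\leq1-\theta/8$, so the cost is at most $64\,\theta^{-3/2}$.
\end{example}

In general we need the closed curve $s\mapsto(n_js)_j$ on the torus to stay away from the origin after leaving it. Such curves are used in analog coding \cite{VC}. A random choice of the $n_j$ gives a constant independent of $m$.

\begin{proposition}\label{prop:upper}
There is a scheme $\Sc$ consisting of at most $m+1$ powers of $h$ such that $\cost(\Sc,\mathcal P(\theta))\leq7500\,b/\theta$.
\end{proposition}

\begin{proof}
Set $\varepsilon:=1/(74b)$ and $s_0:=\theta/\pi$. If $\varepsilon\leq s_0$, take $\Sc=\{1,h\}$. By Fact~\ref{fact:dr} and $\ln(1/\cos\theta)\geq\theta^2/2$, its cost is at most $4/\theta^2\leq4/(\pi\theta\varepsilon)\leq95b/\theta$.

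Now let $\varepsilon>s_0$, which forces $m\geq2$. Put $L:=\lceil\varepsilon/s_0\rceil\leq2\pi\varepsilon/\theta$. Let $n_1:=1$, and draw $n_2,\dots,n_m$ independently and uniformly from $\{L+1,\dots,2L\}$. The function
\[
\Psi(s):=\Big(\frac1{m-1}\sum_{j=2}^m\nint{n_js}^2\Big)^{1/2}
\]
is $2L$-Lipschitz. We claim that, with positive probability,
\begin{equation}\label{eq:Psi}
(\forall s\in[s_0,\varepsilon])\quad\Psi(s)\geq\varepsilon/2.
\end{equation}
If $s_0\leq s\leq1/(4L)$, then $\varepsilon\leq Ls_0\leq n_js\leq\frac12$ for all $j\geq2$, so $\Psi(s)\geq\varepsilon$.

Fix $s\in[1/(4L),\varepsilon]$. The numbers $ns$ with $L<n\leq2L$ meet at most $Ls+2$ of the intervals $[k-\frac12,k+\frac12[$ with $k\in\mathbb Z$. Comparison with the Gaussian integral shows that the numbers in one such interval contribute at most $1+\sqrt\pi\,\varepsilon/s\leq3\varepsilon/s$ to $\sum_n\exp(-\nint{ns}^2/\varepsilon^2)$. Since $Ls\geq\frac14$, we obtain for $j\geq2$ that
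\[
\mathbb E\exp\big(-\nint{n_js}^2/\varepsilon^2\big)\leq\frac{3\varepsilon(Ls+2)}{Ls}\leq27\varepsilon.
\]
Markov's inequality and independence yield
\[
\mathbb P\big(\Psi(s)\leq\varepsilon\big)\leq(27e\varepsilon)^{m-1}\leq b^{1-m}=b\theta.
\]
At most $4L$ points of the form $(1+l\varepsilon)/(4L)$, $l\in\mathbb N$, lie in $[1/(4L),\varepsilon]$, and $4Lb\theta\leq8\pi/74<1$. So, with positive probability, $\Psi>\varepsilon$ at all of them. Every point of the interval is within $\varepsilon/(4L)$ of one of these points, and \eqref{eq:Psi} follows from the Lipschitz bound.

Fix $n_2,\dots,n_m$ satisfying \eqref{eq:Psi}. Take $\omega_1=\frac12$ and $\omega_j=\frac1{2(m-1)}$ for $j\geq2$. As $|\sin\pi s|\geq2\nint s$, the sum in \eqref{eq:spectral} is at least $2s^2+2\Psi(s)^2\geq\varepsilon^2/2$ on $[s_0,\frac12]$. Hence $\ln(1/\gamma)\geq\varepsilon^2/4$. Finally, $N(\Sc)\leq4L\leq8\pi\varepsilon/\theta$, so the cost is at most $32\pi/(\theta\varepsilon)\leq7500\,b/\theta$.
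\end{proof}

\subsection{The optimal cost}

The lower bound rests on an inequality for sparse cosine polynomials with arbitrary real coefficients.

\begin{lemma}\label{lem:sparse}
Let $N\geq1$, and let $D$ be a set of at most $m$ integers in $[1,N/2]$. Assume that $p(\varphi)=\sum_{n\in D\cup\{0\}}p_n\cos n\varphi$ satisfies $|p|\leq1$ on $[2\theta,\pi]$. Then $|p(0)|\leq\exp(16N\theta/b)$.
\end{lemma}

\begin{proof}
Define $\tau$ by $\sinh\tau=\tan\theta$, so that $\tau\leq1.1\,\theta$. The function $p$ is a polynomial of degree at most $N/2$ in $(\cos\varphi+\sin^2\theta)/\cos^2\theta$. This variable ranges over $[-1,1]$ for $\varphi\in[2\theta,\pi]$, and it equals $\cosh2\tau$ at $\varphi=0$. By Fact~\ref{fact:cheb},
\begin{equation}\label{eq:chebbound}
|p(0)|\leq\cosh(N\tau)\leq\exp\big(\min\{N\tau,\ N^2\tau^2/2\}\big).
\end{equation}
If $b<14$, then $N\tau\leq16N\theta/b$ and we are done.

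Let $b\geq14$, and let $M:=\max|p|=|p(\varphi_0)|$ with $|\varphi_0|\leq\pi$. We may assume $M>1$, so that $|\varphi_0|<2\theta$. Set $Q:=\lfloor b\rfloor$, $J:=\lfloor\pi/(2\theta)\rfloor$ and $\varepsilon:=2\pi/Q$. Then
\[
Q^m\leq1/\theta<J\qquad\text{and}\qquad\varepsilon\leq\min\{\tfrac12,\ 6.8/b\}.
\]
Cut the torus $(\mathbb R/2\pi\mathbb Z)^D$ into at most $Q^m$ cubes of side $\varepsilon$. Two of the $J$ points $(2\pi jn/J)_{n\in D}$, $0\leq j<J$, lie in the same cube. Their difference provides $\psi\in\mathbb R$ such that
\[
\dist(\psi,2\pi\mathbb Z)\geq2\pi/J\geq4\theta\qquad\text{and}\qquad n\psi\equiv\varepsilon_n\pmod{2\pi}\ \text{ with }|\varepsilon_n|\leq\varepsilon\quad(n\in D).
\]
Put $\varepsilon_0:=0$ and $f(s):=\sum_np_n\cos(n\varphi_0+\varepsilon_ns)$. For $k\in\mathbb Z$ we have $f(k)=p(\varphi_0+k\psi)$. Thus $|f|\leq M$ on $\mathbb Z$ and $|f(0)|=M$. Moreover $|f(\pm1)|\leq1$, because $\dist(\varphi_0\pm\psi,2\pi\mathbb Z)\geq2\theta$.

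Fact~\ref{fact:bern} gives $\sup|f|\leq M+\frac\varepsilon2\sup|f|$, whence $\sup|f|\leq2M$. Applying it twice more,
\[
2M-2\leq|f(1)+f(-1)-2f(0)|\leq\sup|f''|\leq2\varepsilon^2M.
\]
Therefore $\ln M\leq-\ln(1-\varepsilon^2)\leq\frac43\varepsilon^2\leq64/b^2$. The smaller of $64/b^2$ and $N^2\tau^2/2$ is at most their geometric mean $\sqrt{32}\,N\tau/b\leq16N\theta/b$. Together with \eqref{eq:chebbound}, this proves the lemma.
\end{proof}

\begin{theorem}\label{thm:two}
Let $\Sc$ be a scheme with $\card\Sc\leq m+1$, and set $\rho:=\exp(-16N(\Sc)\theta^{1+1/m})$. Then there is a pair $\mathbf U\in\mathcal P(\theta)$ in a Euclidean space for which the following hold:
\begin{enumerate}
\item $\gamma(\Sc,\mathbf U)\geq\rho$.
\item $\rho$ is persistent for $(\Sc,\mathbf U)$. If $\Sc=\Sc^{-1}$, or if all words in $\Sc$ have even length, an exact orbit shows this.
\end{enumerate}
Consequently,
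\[
\frac1{16}\,\theta^{-1-1/m}\ \leq\ \inf_{\card\Sc\leq m+1}\cost\big(\Sc,\mathcal P(\theta)\big)\ \leq\ 7500\,\theta^{-1-1/m}.
\]
\end{theorem}

\begin{proof}
Let $g$ be a word of odd length in $\Sc$ if there is one, and let $g:=a_1$ otherwise. Every word has the form $h^n$ or $h^ng$ with $n\in\mathbb Z$. Let $D$ be the set of nonzero values of $|n|$ that occur in $\Sc$, so that $\card D\leq m$.

Join $v$ and $a_iv$ by an edge for all $v\in G$ and all $i$. This makes $G$ a tree, and $\overline\Sc$ a subtree with $N(\Sc)$ edges. The distance from $1$ to $h^n$, and from $g$ to $h^ng$, is $2|n|$. Hence $D\subseteq[1,N(\Sc)/2]$.

Consider the compact convex hull of the vectors $\pm(\cos n\varphi)_{n\in D\cup\{0\}}$, $\varphi\in[2\theta,\pi]$. By Lemma~\ref{lem:sparse}, no hyperplane strictly separates $(\rho,\dots,\rho)$ from this set. So there are finitely many $\varphi_j\in[2\theta,\pi]$ and $c_j\in\mathbb R$ with
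\[
\sum_j|c_j|=1\qquad\text{and}\qquad\sum_jc_j\cos n\varphi_j=\rho\quad(n\in D\cup\{0\}).
\]
Here an index $j$ is repeated if both signs occur with the same angle.

For each $j$, take a Euclidean plane with two lines at the angle $\varphi_j/2$. Let $\HH$ be the orthogonal sum of the planes, and let $U_1$ and $U_2$ be the sums of the first and of the second lines. Then $\mathbf U\in\mathcal P(\theta)$ and $Z=\{0\}$. In the $j$th plane, $\R_h$ is a rotation by $\varphi_j$, and $\R_g$ is the reflector of a line. Let $e_j$ be a unit vector on that line, and set
\[
u_0:=\sum_j|c_j|^{1/2}e_j,\qquad u_1:=\sum_j\operatorname{sign}(c_j)|c_j|^{1/2}e_j.
\]
These unit vectors are fixed by $\R_g$. For $w=h^n$ and for $w=h^ng$ we have $\innp{e_j,\R_we_j}=\cos n\varphi_j$. Hence \eqref{eq:cycle} holds.

(i): Since $CC_\Sc u_0\in\aff\Sc(u_0)$, we get $\norm{CC_\Sc u_0}\geq\innp{u_1,CC_\Sc u_0}=\rho$.

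(ii): In the two special cases, apply Proposition~\ref{prop:logconvex} to $u_0$. In all other cases $g\in\Sc$, and Lemma~\ref{lem:steer} applies.

The final assertion combines (i) with Proposition~\ref{prop:upper}.
\end{proof}

\section{Circumcentered reflection methods for three or more subspaces}\label{sec:three}

In this section,
\[
\boxed{\ t\geq3,\qquad0<\kappa<\tfrac16,\qquad\eta:=\frac{4(t-1)}{(t-2)^2}\cdot\frac{\kappa^2}{1-36\kappa^2}.\ }
\]

\subsection{Subspaces built from graphs}

\begin{definition}
An \emph{oriented $t$-graph} is a set $X$ with involutions $\sigma_1,\dots,\sigma_t$ and a map $\ell\colon X\to\{1,\dots,t\}$ such that, for all $v\in X$ and all $i$, exactly one of $\ell(v)$ and $\ell(\sigma_iv)$ equals $i$.
\end{definition}

The pair $\{v,\sigma_iv\}$ is called an \emph{$i$-edge}. Its \emph{tail} is the end where $\ell=i$, and the other end is its \emph{head}. Each vertex is the tail of one edge and the head of $t-1$ edges.

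\begin{lemma}\label{lem:orient}
Let $g\in G$ with $g\neq g^{-1}$, and let $\langle g\rangle$ be the subgroup it generates. Then $G$ and the set $G/\langle g\rangle$ of cosets $v\langle g\rangle$ can be made into oriented $t$-graphs in which $\sigma_i$ is left multiplication by $a_i$.
\end{lemma}

\begin{proof}
As $g\neq g^{-1}$, we can write $g=cfc^{-1}$ without cancellation, where the first and last letters of $f$ differ. Then $g^n=cf^nc^{-1}$ without cancellation. So, for each $v\in G$, the last letter of the word $g^nv^{-1}$ is the same for all large $n$. Let $\ell(v)$ be its index.

We have $g^n(a_iv)^{-1}=(g^nv^{-1})a_i$, and exactly one of the words $w$ and $wa_i$ ends with $a_i$. This orients $G$. Since $g^n(vg)^{-1}=g^{n-1}v^{-1}$, the map $\ell$ is constant on cosets, so it orients $G/\langle g\rangle$ as well.
\end{proof}

The next proposition is the core of the lower bound. Its proof uses two classical features of a tree of degree at least three: a bounded flow with constant divergence, as in \cite{BW}, and Kesten's spectral gap \cite{Kesten}.

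\begin{proposition}\label{prop:model}
Let $V$ be a nonempty finite subset of an oriented $t$-graph $X$, and set $r:=(\eta\card V)^{1/2}$. Let $\HH$ be a Euclidean space with orthonormal basis $\{\xi\}\cup\{\delta_v\mid v\in V\}$. Define
\[
y_v:=\xi+r\delta_v\quad(v\in V),\qquad U_i:=\spn\{y_v+y_{\sigma_iv}\mid v\in V,\ \sigma_iv\in V\}.
\]
Then the following hold:
\begin{enumerate}
\item $\R_iy_v=y_{\sigma_iv}$ whenever $v$ and $\sigma_iv$ lie in $V$.
\item $Z=\{0\}$ and $\mathbf U\in\mathcal U_t(\kappa)$.
\end{enumerate}
\end{proposition}

\begin{proof}
Regard $\HH$ as a subspace of $\mathbb R\xi\oplus\ell^2(X)$. For fixed $i$, the vectors $(\delta_v-\delta_{\sigma_iv})/\sqrt2$, one for each $i$-edge of $X$, are orthonormal and orthogonal to $U_i$.

(i): We have $y_v+y_{\sigma_iv}\in U_i$ and $y_v-y_{\sigma_iv}\in U_i^\perp$.

(ii): Let $x=\alpha\xi+w\in\HH$, where $w\in\ell^2(X)$ is supported in $V$. Put $E:=\frac1t\sum_i\dist^2(x,U_i)$. We estimate $w$ and $\alpha$ separately.

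Set $\beta:=\sqrt{t-1}$. Apply the inequality $(p-q)^2\geq(1-\beta)p^2+(1-1/\beta)q^2$ to the values of $w$ at the tail and at the head of each edge. Bessel's inequality then gives
\[
2tE\geq\sum_{i=1}^t\ \sum_{i\text{-edges }\{v,v'\}}\big(w(v)-w(v')\big)^2\geq\Big(1-\beta+(t-1)\big(1-\tfrac1\beta\big)\Big)\norm w^2=(t-2\beta)\norm w^2.
\]
The quantity $2t/(t-2\sqrt{t-1})$ decreases in $t$ and is less than $35$ at $t=3$. Hence
\begin{equation}\label{eq:w}
\norm w^2\leq35E.
\end{equation}

Next, define
\[
F_i(v):=\begin{cases}\dfrac{2(t-1)}{t-2},&\text{if }\ell(v)=i;\\[2ex]-\dfrac2{t-2},&\text{otherwise},\end{cases}
\qquad\qquad f_i:=r\xi-\sum_{v\in V}F_i(v)\delta_v.
\]
For every $v\in X$,
\[
F_i(v)+F_i(\sigma_iv)=2,\qquad\sum_iF_i(v)=0,\qquad\sum_iF_i(v)^2=\frac{4t(t-1)}{(t-2)^2}.
\]
The first identity shows that $f_i\perp U_i$, and the second that $\sum_if_i=tr\xi$. The third and the choice of $r$ give
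\[
\sum_i\norm{f_i}^2=tr^2+\frac{4t(t-1)}{(t-2)^2}\card V=tr^2\Big(\frac1{\kappa^2}-35\Big).
\]
By the Cauchy--Schwarz inequality,
\[
(tr\alpha)^2=\Big(\sum_i\innp{f_i,x}\Big)^2\leq\Big(\sum_i\norm{f_i}\dist(x,U_i)\Big)^2\leq t^2r^2\Big(\frac1{\kappa^2}-35\Big)E.
\]
Dividing by $t^2r^2$ and adding \eqref{eq:w}, we arrive at $\norm x^2\leq E/\kappa^2$. This proves (ii).
\end{proof}

\subsection{The optimal cost}

\begin{theorem}\label{thm:three}
Let $\Sc$ be an arbitrary scheme, and set $N:=N(\Sc)$ and $\rho:=\exp(-\eta N/2)$. Then the following hold:
\begin{enumerate}
\item There are $\mathbf U\in\mathcal U_t(\kappa)$ in $\mathbb R^{N+2}$, with $Z=\{0\}$, and $x\neq0$ such that $\norm{CC_\Sc x}\geq\rho\norm x$.
\item If $\Sc=\Sc^{-1}$, then $\norm{CC_\Sc^kx}\geq\rho^k\norm x$ for all $k\in\mathbb N$, with $\mathbf U$ and $x$ as in {\rm(i)}.
\item In every case, $\rho^4$ is persistent for $\Sc$ and some tuple in $\mathcal U_t(\kappa)$.
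\end{enumerate}
Consequently,
\[
\frac{(t-2)^2}{t-1}\cdot\frac{1-36\kappa^2}{2\kappa^2}\ \leq\ \inf_\Sc\cost\big(\Sc,\mathcal U_t(\kappa)\big)\ \leq\ \cost\big(\{1,a_1,\dots,a_t\},\mathcal U_t(\kappa)\big)\ \leq\ \frac t{2\kappa^2}.
\]
\end{theorem}

\begin{proof}
(i): Orient $X:=G$ by Lemma~\ref{lem:orient} with $g=a_2a_1$. Apply Proposition~\ref{prop:model} to $V:=\overline\Sc$, so that $r^2=\eta(N+1)$. Let $x:=y_1$ be the vector of the empty word. Induction on the length gives $\R_wx=y_w$ for all $w\in\overline\Sc$.

Put $s:=\card\Sc\leq N+1$. The point of least norm in $\aff\{y_w\mid w\in\Sc\}$ is $\xi+\frac rs\sum_{w\in\Sc}\delta_w$. Hence
\[
\ln\frac{\norm x^2}{\norm{CC_\Sc x}^2}=\ln\frac{1+r^2}{1+r^2/s}\leq r^2\Big(1-\frac1s\Big)\leq\eta N.
\]

(ii): Combine (i) with Proposition~\ref{prop:logconvex}.

(iii): By (ii), we may assume that $\Sc$ contains some $g\neq g^{-1}$. Let $X$ be the disjoint union of two copies of $G/\langle g\rangle$, oriented by Lemma~\ref{lem:orient}. Let $V$ be the union of the images of $\overline\Sc$ in the two copies. Since $1$ and $g$ have the same image, $\card V\leq2N$. Thus $r^2\leq2\eta N$ in Proposition~\ref{prop:model}.

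Let $v_0$ and $v_1$ be the two images of $1$, and put $u_j:=y_{v_j}/\sqrt{1+r^2}$. For $w\in\Sc$, we have $\R_wy_{v_j}=y_{wv_j}$, and $wv_j$ lies in the same copy as $v_j$. Therefore $\R_gu_j=u_j$, and \eqref{eq:cycle} holds with the constant $1/(1+r^2)\geq e^{-2\eta N}=\rho^4$. Now use Lemma~\ref{lem:steer}.

By (i), every scheme costs at least $2/\eta$, which is the first inequality. For the last one, let $\mathbf U\in\mathcal U_t(\kappa)$ and $M:=\frac1{2t}\sum_i(\Id-\R_i)$. This operator is self-adjoint, and its spectrum on $Z^\perp$ lies in $[\kappa^2,1]$. Using $A=\Id-\frac2{1+\kappa^2}M$ in \eqref{eq:basic} gives $\gamma\leq\frac{1-\kappa^2}{1+\kappa^2}\leq e^{-2\kappa^2}$.
\end{proof}

\begin{remark}
Note that $(t-2)^2/(t-1)=t-3+\frac1{t-1}$. So, as $\kappa\to0$, no scheme saves the equivalent of three out of the $t$ reflections in a step of $\{1,a_1,\dots,a_t\}$. This holds even if the scheme is tailored to $\kappa$. The flow $F$ has no analogue for $t=2$, which is where long words do accelerate.
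\end{remark}

\subsection{Comparison with the product space}

Following Pierra \cite{Pierra} and \cite[Section~5.4]{BOW}, set $\mathbf C:=U_1\times\dots\times U_t$ and $\mathbf D:=\{(x,\dots,x)\mid x\in\HH\}$ in $\HH^t$. Reflecting in $\mathbf C$ takes $t$ of the original reflections. Reflecting in $\mathbf D$ only requires an average.

\begin{corollary}\label{cor:product}
For every $m\geq1$ there is a scheme with at most $m+1$ words for the pair $(\mathbf C,\mathbf D)$ with the following property. For all $\mathbf U\in\mathcal U_t(\kappa)$, the method started at $(x,\dots,x)$ converges to $(\Pro_Zx,\dots,\Pro_Zx)$, at a cost of at most $3750\,t\,\kappa^{-1-1/m}$ original reflections. In contrast, every scheme applied directly to $\mathbf U$ costs at least $t(1-36\kappa^2)/(12\kappa^2)$ on $\mathcal U_t(\kappa)$.
\end{corollary}

\begin{proof}
The elements of $\mathbf D\cap(\mathbf C\cap\mathbf D)^\perp$ are the vectors $\mathbf x=(x,\dots,x)$ with $x\in Z^\perp$. They satisfy $\norm{\Pro_{\mathbf C}\mathbf x}^2\leq(1-\kappa^2)\norm{\mathbf x}^2$. So the Friedrichs angle of $(\mathbf C,\mathbf D)$ is at least $\arcsin\kappa\geq\kappa$.

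Apply Proposition~\ref{prop:upper} with $\theta=\kappa$ in the closed invariant subspace $\mathbf C+\mathbf D$. Half of the reflections used are in $\mathbf C$, which gives the first claim. The second follows from Theorem~\ref{thm:three}, since $(t-2)^2/(t-1)\geq t/6$.
\end{proof}

\section{A circumcentered reflection method with memory}\label{sec:cg}

By Proposition~\ref{prop:logconvex}, a scheme closed under inversion never does better later than in its first step. Other schemes can store information in the iterate. We now use this to obtain the order $\theta^{-1}$ without knowing $\theta$, on a doubled space and from a prescribed starting point.

Let $U,V$ be closed linear subspaces of $\HH$. In $\HH\times\HH$, consider
\[
U_1:=U\times\HH,\qquad U_2:=\HH\times\{0\},\qquad U_3:=\{(p,q)\mid\Pro_{V^\perp}p=\Pro_{V^\perp}q\}.
\]
Their intersection is $(U\cap V)\times\{0\}$. The reflector $\R_3$ exchanges the $V^\perp$-components of $p$ and $q$. Define
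\[
\boxed{\ \Sc_0:=\{1,\ a_3,\ a_3a_2,\ a_3a_2a_3\},\qquad\Sc_*:=\Sc_0\cup a_1\Sc_0.\ }
\]
The iterates $p_k$ below are those of Craig's conjugate gradient method \cite{Craig}, and the description of its search direction through a point of least norm goes back to Wolfe \cite{Wolfe}. What is new is that a single circumcenter mapping generates them.

\begin{theorem}\label{thm:cg}
Let $p_0\in U$, $z:=\Pro_{U\cap V}p_0$ and $(p_k,q_k):=CC_{\Sc_*}^k(p_0,\Pro_{V^\perp}p_0)$. Set $M:=\Pro_U\Pro_{V^\perp}$ and $K_k:=\spn\{Mp_0,\dots,M^kp_0\}$. Then the following hold:
\begin{enumerate}
\item $p_k$ is the point of $p_0+K_k$ nearest to $z$.
\item If the Friedrichs angle of $(U,V)$ is at least $\theta>0$, then $\norm{p_k-z}\leq2\big(\frac{1-\sin\theta}{1+\sin\theta}\big)^k\norm{p_0-z}$.
\item If $U$ has finite dimension, then $p_k=z$ for all $k\geq\dim U$.
\end{enumerate}
\end{theorem}

\begin{proof}
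We may assume $z=0$. Let $p\in U$, $q\in V^\perp$ and $g:=\Pro_{V^\perp}p$. Then
\[
\Sc_0(p,q)=\{(p,q),\ (p-g+q,\,g),\ (p-g-q,\,g),\ (p-2g,\,q)\},
\]
whose affine hull is $(p+\spn\{g,q\})\times\aff\{q,g\}$. Adding the images under $\R_1$ turns the first factor into $p+\spn\{\Pro_Ug,\Pro_Uq,\Pro_{U^\perp}g,\Pro_{U^\perp}q\}$. Put $g_k:=\Pro_{V^\perp}p_k$. By Fact~\ref{fact:cc} and induction, $p_k\in U$, $q_k\in V^\perp$, and
\begin{equation}\label{eq:cgstep}
p_{k+1}=\Pro_{p_k+\spn\{\Pro_Ug_k,\Pro_Uq_k\}}0,\qquad q_{k+1}=\Pro_{\aff\{q_k,g_k\}}0.
\end{equation}

(i): Suppose that the claim holds up to $k$. If some $g_j$ with $j\leq k$ vanishes, then $p_j\in U\cap V$, so $p_j=0$ and all later $p_l$ vanish as well. Assume therefore that $g_0,\dots,g_k\neq0$.

For $j<l\leq k$, we have $\Pro_Ug_j=Mp_j\in K_{j+1}\subseteq K_l$ and $p_l\perp K_l$. Hence $\innp{g_j,g_l}=\innp{\Pro_Ug_j,p_l}=0$. This orthogonality, \eqref{eq:cgstep} and $q_0=g_0$ imply
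\[
q_{k+1}=\sum_{j=0}^k\norm{g_j}^{-2}g_j\Big/\sum_{j=0}^k\norm{g_j}^{-2}.
\]
Set $d:=\Pro_Uq_{k+1}\in K_{k+1}$. The number $\innp{d,p_j}=\innp{q_{k+1},g_j}$ is positive and does not depend on $j\leq k$. So $d\neq0$ and $d\perp p_j-p_0$ for $1\leq j\leq k$.

The $k$ vectors $p_j-p_0\in K_k$ are linearly independent, because their images $g_j-g_0$ are. They thus span $K_k$, and $K_{k+1}$ is the orthogonal sum of $K_k$ and $\mathbb Rd$. The point of least norm in $p_0+K_{k+1}$ therefore lies in
\[
p_k+\mathbb Rd\subseteq p_k+\spn\{\Pro_Ug_k,\Pro_Uq_k\}\subseteq p_0+K_{k+1}.
\]
By \eqref{eq:cgstep}, it equals $p_{k+1}$.

(ii): On $U\cap(U\cap V)^\perp$, the operator $M$ is self-adjoint with spectrum in $[\sin^2\theta,1]$. The Chebyshev polynomial of degree $k$ for this interval, normalized to equal $1$ at $0$, is bounded there by $2\big(\frac{1-\sin\theta}{1+\sin\theta}\big)^k$. Now apply (i).

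(iii): If $g_0,\dots,g_k\neq0$, then $k+1=\dim K_{k+1}\leq\dim U$.
\end{proof}

\section{Concluding remarks}

We determined the optimal cost of circumcentered reflection methods up to absolute constants for two subspaces, for each number of points. For $t\geq3$ subspaces we determined it up to a factor that tends to $t(t-1)/(t-2)^2$ as $\kappa\to0$. Long compositions accelerate in the first case and cannot do so in the second. For three or more subspaces, a better order therefore calls for a reformulation, such as the product space, where Theorem~\ref{thm:cg} also applies with $U=\mathbf D$ and $V=\mathbf C$.

Three questions remain open. First, for schemes not covered by Proposition~\ref{prop:logconvex}, our lower bounds for all steps use perturbations. We do not know whether an exact slow orbit always exists, and Theorem~\ref{thm:cg} shows that a proof must choose the instance and the starting point with care. Second, the exact leading constant in Theorem~\ref{thm:three} is unknown. Third, we have kept $\Sc$ fixed, and it would be interesting to know the optimal cost when it may change from step to step.

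\end{document}
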